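\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}

\title{Minimax Estimation for Longitudinal Networks\\ via Iterated Adaptive Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a longitudinal network whose edges arrive as Poisson processes with a bounded, low-rank and well-conditioned log-intensity. Suppose that there are $n_1$ out-nodes and $n_2$ in-nodes, that the expected number of edges is of order $N$, and that the intensity is constant on $K\ge3$ unknown intervals, each covering at least a fraction $\Delta\ge0$ of the time window. We show that the minimax mean squared error is of exact order
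$$1\wedge\frac1N\Big\{n_1+n_2+K\log\Big(e+\frac1{K\Delta}\wedge\frac NK\Big)\Big\}.$$
Once $N\ge C\sqrt{n_1n_2K}$, this rate is attained in polynomial time, with no starting value, no lower bound on the jumps, and no knowledge of $K$, $\Delta$ or the ranks. In the setting of Zhang and Wang, with $n$ nodes, horizon $T$ and $K_0$ intervals, the error is $1/(nT)+K_0/(n^2T)$. This removes the merging bias from their main theorem and, for fixed $K_0$, extends its range to every $T\gg1/n$. Their bound on the error of the change points, at best $\sqrt{K_0T}/n$, is reduced to $\log(nK_0)/n^2$.
\end{abstract}

\section{Introduction}

A longitudinal network records which pairs of nodes interact and when \citep{holme}. Almost no edges are present at any given instant, so estimation has to pool edges over time. Short pooling intervals give noisy estimates, while long ones blur the moments at which the network changes.

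\citet{zw} addressed this tradeoff in a Poisson model whose log-intensity has low Tucker rank and is constant on $K_0$ unknown subintervals of $[0,T)$. They fit the model on equally spaced intervals, merge intervals with similar temporal embeddings, and refit. For $n$ nodes, their main result (Theorem~4 in the arXiv version, whose numbering we follow) bounds the mean squared error by
\begin{equation}\label{eq:zw}
\frac1{nT}+\frac{K_0}{n^2T}+\text{merging bias},
\end{equation}
where the last term is at least of order $K_0^2/T^2+K_0^3/(n^2T)$. The result assumes intervals of comparable lengths, jumps bounded away from zero, and $T/K_0\succeq\log^{2+\epsilon}(nK_0)$. Even for fixed $K_0$, the bias term dominates when $T\prec n$. Below $T\approx n^{2/3}$, their analysis recommends skipping the adaptive merging and gives the rate $1/(n\sqrt T)$ up to logarithms.

We know of no subsequent improvement of \eqref{eq:zw}. The Poisson tensor bounds of \citet{han} and \citet{cai} need a given partition and large counts in every cell. \citet{modell}, \citet{romero} and \citet{corneck} study continuous-time networks in which the intensity, rather than its logarithm, has low rank. \citet{he} estimate static latent positions in a log-linear model on given time points, and \citet{wyr} locate changes in sequences of Bernoulli networks. For a scalar step function with $K$ pieces and sample size $N$, the rate $K\log(eN/K)/N$ is classical \citep{baraud,gao}. For a single segment, \citet{brunel} showed that separation of the endpoints can remove the logarithm.

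In this paper, we show that the merging bias can be removed entirely, and we determine the minimax rate. Our procedure alternates between updating the node embeddings and merging time intervals afresh. The node update uses a loss under which the error of the previous iterate, including the error from a wrong partition, enters only at second order.

We make three contributions. First, we prove an oracle inequality for this procedure and a matching lower bound, with no logarithmic gap, for every minimal interval length. Second, we construct a polynomial-time starting value that works even when almost all node pairs have no edge. As a by-product, the Poisson tensor bound in Proposition~1 of \citet{zw} loses its logarithms and, for $n\times n\times n$ tensors, extends from intensities above $\log(n)/n$ to intensities above $Cn^{-3/2}$. Third, we recover the number of intervals and locate each change point at the optimal rate.

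Several ingredients are borrowed. Alternating minimization on fresh samples follows \citet{jain}. The node loss is the gamma quasi-likelihood of \citet{wedderburn}, and its second-order property is a form of Neyman orthogonality, which \citet{he} obtain in their model through efficient scores. The starting value combines Gram matrices of unfoldings \citep{xia,montanari}, the Grothendieck argument of \citet{guedon}, and the quantization of latent positions in \citet{chatterjee}. For tensor completion, \citet{stephan} reached the analogous sample size without logarithms by a non-backtracking method. The final change point step adapts the multiscale schemes of \citet{not} and \citet{verzelen}.

Section~2 describes the model and the two parts of the method, and Section~3 assembles them into algorithms. Section~4 states the results and Section~5 discusses their limits. All proofs are in the Appendix.

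{\bf Notations.} We write $n=n_1+n_2$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or the length of an interval. Integrals, inner products and the norm $\|\cdot\|$ of functions refer to the uniform probability measure on their domain. Unless stated otherwise, the positive constants $c,C$ depend only on the numbers $B$ and $\sigma$ introduced below. The relations $\preceq$, $\prec$ and $\asymp$ mean $O(\cdot)$, $o(\cdot)$ and equality of order, and $X\preceq_Pa$ means that $\Pr(X>Ca)\to0$ for some constant $C$.

\section{Proposed method}

\subsection{Poisson point process and low-rank structure}

Edges from $i\in[n_1]$ to $j\in[n_2]$ arrive on $[0,T)$ as independent Poisson processes with intensities $\lambda_0e^{\theta^*_{ij}(t)}$. We measure time in units of $T$ and put
$$N=\lambda_0n_1n_2T.$$
The edge set $\cE$ is then a Poisson process on $[n_1]\times[n_2]\times[0,1)$ with intensity $Ne^{\theta^*}$ relative to the uniform probability measure. We assume $N\ge2$, as otherwise the zero estimate is rate optimal.

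Writing $z=(j,t)$, a function $\theta$ has a mode-1 singular value decomposition
$$\theta(i,z)=\sum_as_au_a(i)\psi_a(z),$$
with orthonormal $(u_a)$ and $(\psi_a)$. Mode 2 is defined by exchanging $i$ and $j$. Fix $0<\sigma<B$, and let
$$\cF=\{\theta:\ |\theta|\le B,\ \text{all nonzero singular values in modes 1 and 2 are at least }\sigma\}.$$
The Tucker model of \citet{zw} lies in $\cF$ for suitable $B$ and $\sigma$. Indeed, their embeddings are bounded, and the singular values above are those of their core tensor, which their Theorem~1 requires to be of order one. We need no condition on mode 3.

The \emph{leading} singular functions of $\theta$ are those with $s_a\ge\sigma/2$. We collect them in vectors $u(i)$ and $\psi(z)$. Since $\sum_as_a^2u_a(i)^2=\|\theta(i,\cdot)\|^2$, and likewise for $\psi$, the bound $|\theta|\le B$ gives
\begin{equation}\label{eq:inc}
|u(i)|\le b,\qquad|\psi(z)|\le b,\qquad\text{where } b=2B/\sigma .
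\end{equation}
In particular, these vectors have at most $b^2$ coordinates. The first bound needs only $\max_i\|\theta(i,\cdot)\|\le B$.

Let $\cS(K,\Delta)$ be the set of functions that are constant in time on each interval of some partition of $[0,1)$ into at most $K$ intervals of length at least $\Delta$. With $1/0=\infty$, define
$$A_{K,\Delta}=\inf_{\theta\in\cS(K,\Delta)}\|\theta-\theta^*\|,\qquad
d_{K,\Delta}=n+K\log\Big(e+\frac1{K\Delta}\wedge\frac NK\Big).$$
The best approximation on a given partition is the time average of $\theta^*$, so the infimum may be restricted to $|\theta|\le B$.

Assigning independent random labels to the edges splits $\cE$ into independent Poisson processes. We call one with intensity $N'e^{\theta^*}$ a \emph{subsample of size $N'$}. Its normalized log-likelihood is
$$l(\theta;\cE')=\frac1{N'}\sum_{(i,j,t)\in\cE'}\theta(i,j,t)-\int e^\theta .$$

\subsection{Equally spaced merging}\label{sec:init}

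Let $q\in\mathbb N$ and $\kappa\in(0,1)$ be constants, to be chosen in Theorem~\ref{thm:init}. Cut $[0,1)$ into
$$L=\big\lceil\kappa\min\{N,\,N^2/(n_1n_2)\}\big\rceil$$
equal bins. Take three subsamples of size $N_0=N/12$, with count tensors $Y^{(1)},Y^{(2)},Y^{(3)}$, and put $Z^{(s)}=(n_1n_2L/N_0)Y^{(s)}$. Let $Z^{(s)}_{jl}\in\mathbb R^{n_1}$ be the fiber indexed by $(j,l)$, and set
\begin{equation}\label{eq:sdp}
\wt Q=\frac1{n_2L}\sum_{j,l}Z^{(1)}_{jl}Z^{(2)\top}_{jl},\qquad
\wh Q=\arg\min_X|X-\wt Q|,
\end{equation}
where $X$ ranges over positive semidefinite matrices with diagonal entries at most $e^{2B}$. Let $P_1$ project the index $i$ onto the top $q\wedge n_1$ eigenvectors of $\wh Q$, and define $P_2$ symmetrically. Let $\wh\Lambda$ be $P_1P_2Z^{(3)}$ clipped entrywise to $[e^{-B},e^B]$. The initial estimate is $\theta^{(0)}=\log\wh\Lambda$, viewed as a step function of time.

\subsection{Adaptive merging}

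Let $G$ be the least power of two with $G\ge N$. Call $(K,h)$ \emph{admissible} if $K$ and $1/h$ are powers of two and $1\le K\le1/h\le G$. Given such a pair and a current estimate $\wt\theta$ with $|\wt\theta|\le B$, one \emph{sweep} uses two independent subsamples $\cE',\cE''$ of size $N'$.

\emph{Node step.} Let $\psi(z)$ collect the leading mode-1 right singular functions of $\wt\theta$. For each out-node $i$, solve the convex problem
\begin{equation}\label{eq:node}
\wh\alpha_i\in\arg\min_{|\alpha|\le B}\Big\{\frac{n_1}{N'}\sum_{z:(i,z)\in\cE'}e^{-\alpha^\top\psi(z)}+\int\alpha^\top\psi\Big\}.
\end{equation}
Let $\wh u(i)$ collect the leading left singular functions of $(i,z)\mapsto\wh\alpha_i^\top\psi(z)$. Obtain $\wh v(j)$ in the same way from mode 2.

\emph{Merging step.} For a matrix-valued function $g$, write $\theta_g(i,j,t)=\wh u(i)^\top g(t)\wh v(j)$. Compute
\begin{equation}\label{eq:merge}
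\wh g\in\arg\max_g\ l(\theta_g;\cE'').
\end{equation}
The maximum is over step functions with $|g(t)|\le B$ that have at most $K$ pieces, each of length at least $h$ and with endpoints in $G^{-1}\mathbb Z$. The output $\theta^+$ is $\theta_{\wh g}$ clipped to $[-B,B]$. If $\wh u$ or $\wh v$ is empty, the output is zero.

\section{Computation}

Split $\cE$ into six subsamples of size $N_0$ and, for each $s\ge1$, two subsamples of size $N_s=N/\{4s(s+1)\}$. These sizes add up to $N$.

\medskip\noindent{\bf Algorithm 1 (estimating the log-intensity).}
\begin{enumerate}
\item Compute $\theta^{(0)}$ from the first three subsamples of size $N_0$.
\item For each admissible $(K,h)$, put
$$d'=n+K\log\{e/(Kh)\},\qquad R=\lceil\log_2(2+N/d')\rceil .$$
Starting from $\theta^{(0)}$, run $R$ sweeps with the subsamples of sizes $N_R,\dots,N_1$, in this order. Call the result $\wh\theta_{K,h}$.
\item Let $\pi_h=2\log_2(2/h)$. Return the candidate $\wh\theta$ that maximizes $l(\wh\theta_{K,h})-2\pi_h/N_0$ on the fourth subsample of size $N_0$.
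\end{enumerate}

Problem \eqref{eq:merge} is solved by maximizing a concave function of at most $b^4$ variables on each of the $O(G^2)$ grid intervals, followed by dynamic programming in $O(KG^2)$ operations. There are $O(\log^3N)$ sweeps in total. All iterates are step functions, so their singular value decompositions are matrix computations. The running time is therefore polynomial in $n$, $N$ and the number of edges, whose mean is of order $N$. As usual, we treat convex programs and eigendecompositions as solved exactly.

The partition itself is estimated by a short additional procedure. Let $u(i)$ and $v(j)$ be the leading left singular functions of $\theta^{(0)}$ in modes 1 and 2, and put $\phi(i,j)=u(i)v(j)^\top$. For a dyadic interval $J$, let $\wh m(J)$ be the sum of $\phi(i,j)/(N_0|J|)$ over the edges of the fifth subsample with time in $J$. For a level $\delta\in(0,1/2]$ and a large constant $C_2$, define
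$$\chi(h)=C_2(\sqrt y+y),\qquad y=\frac{\log\{1/(\delta h)\}}{Nh}.$$

\noindent{\bf Algorithm 2 (estimating the partition).}
\begin{enumerate}
\item Flag each triple of consecutive dyadic intervals of common length $h\ge1/G$ whose two outer members have values of $\wh m$ more than $2\chi(h)$ apart. Repeatedly select a shortest flagged triple and discard all triples meeting it. The midpoints of the selected triples cut $[0,1)$ into $\wh K$ preliminary segments.
\item Let $J_k$ be a longest dyadic interval in the middle third of the $k$th segment, and put $\wh m_k=\wh m(J_k)$. Let $\wh\cM$ be the tensor whose $k$th slice $\wh\cM_k$ is the average of $\wh\theta$ over $J_k$.
\item Let $e_k$ be $\wh m_{k+1}-\wh m_k$ scaled to norm one. Using the sixth subsample, set
$$S_k(t)=\frac1{N_0}\sum_{(i,j,t'):\,t'<t}\langle e_k,\phi(i,j)\rangle-\frac t2\langle e_k,\wh m_k+\wh m_{k+1}\rangle .$$
Let $\wh\eta_k$ minimize $S_k(t-)\wedge S_k(t+)$ between the midpoints of segments $k$ and $k+1$.
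\end{enumerate}

\section{Theory}

Throughout this section, $\theta^*\in\cF$.

\subsection{A new error bound for one sweep}

\begin{theorem}\label{thm:sweep}
Let $(K,h)$ be admissible, and let $\Delta\in[0,1]$ satisfy $h\le\Delta\vee G^{-1}$. Fix $\wt\theta$ with $|\wt\theta|\le B$, and let $N'\le N$. For every $x\ge0$, with probability at least $1-Ce^{-x}$,
$$\|\theta^+-\theta^*\|^2\le C\Big[\|\wt\theta-\theta^*\|^4+A_{K,\Delta}^2+\frac{n+K\log\{e/(Kh)\}+x}{N'}\Big].$$
\end{theorem}

\begin{remark}
The score of \eqref{eq:node} weights each edge by the reciprocal of its fitted intensity. To first order, every node is then projected onto the span of $\psi$ in the same unweighted inner product. Applying one linear map to all rows of $\theta^*$ keeps its columns in the true node subspace, even if $\psi$ is inaccurate. This explains the fourth power. Under the Poisson likelihood, the inner product would vary from node to node.
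\end{remark}

\subsection{Error analysis for equally spaced intervals}

\begin{theorem}\label{thm:init}{\bf (Initial estimate)}
For every $\epsilon>0$ there are $q,\kappa,C_\epsilon$, depending only on $(\epsilon,B,\sigma)$, with the following property. If $K\ge1$ and $N\ge C_\epsilon(n+K+\sqrt{n_1n_2K})$, then with probability at least $1-C_\epsilon n/N$,
$$\|\theta^{(0)}-\theta^*\|\le\epsilon+CA_{K,0}.$$
An exhaustive search, which also does not use $K$, has the same guarantee whenever $N\ge C_\epsilon(n+K)$.
\end{theorem}

From now on, $\epsilon$ is a sufficiently small constant depending only on $(B,\sigma)$.

\subsection{Error analysis for adaptively merged intervals}

\begin{theorem}\label{thm:main}{\bf (Estimation without merging bias)}
There is a constant $C_0$ such that the following holds. Let $K\ge1$, $0\le\Delta\le1/K$ and $N\ge C_0\sqrt{n_1n_2K}$. For every $x\ge0$, with probability at least $1-Ce^{-x}-Cn/N$, the output of Algorithm~1 satisfies
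$$\|\wh\theta-\theta^*\|^2\le C\Big(A_{K,\Delta}^2+\frac{d_{K,\Delta}+x}N\Big).$$
Moreover, $\E\|\wh\theta-\theta^*\|^2\le C(A_{K,\Delta}^2+d_{K,\Delta}/N)$. With the exhaustive initial estimate, both bounds hold without the condition on $N$.
\end{theorem}

For $\theta^*\in\cS(K,\Delta)$ the term $A_{K,\Delta}$ vanishes. The next theorem shows that the remaining term cannot be improved.

\begin{theorem}\label{thm:lower}{\bf (Minimax rate)}
For all $n_1,n_2,N$, all $K\ge3$ and all $0\le\Delta\le1/K$,
$$\inf_{\check\theta}\ \sup_{\theta^*\in\cF\cap\cS(K,\Delta)}\E\|\check\theta-\theta^*\|^2\asymp1\wedge\frac{d_{K,\Delta}}N .$$
For every $K\ge1$, the lower bound $c\{1\wedge(n+K)/N\}$ holds already for Tucker rank $(1,1,1)$, known equally spaced change points, and jumps of size at least $(B-\sigma)/4$.
\end{theorem}

Now suppose that $\theta^*$ equals $\cM_k^*$ on $[\eta_{k-1},\eta_k)$, where $0=\eta_0<\dots<\eta_{K_0}=1$. Write
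$$D_k=\eta_k-\eta_{k-1},\qquad\Delta_k=D_k\wedge D_{k+1},\qquad\rho_k=\|\cM^*_{k+1}-\cM^*_k\|.$$

\begin{theorem}\label{thm:part}{\bf (Recovery of the partition)}
Suppose that, for a large enough $C$,
$$N\ge C\big(n+K_0+\sqrt{n_1n_2K_0}\big),\qquad N\rho_k^2\Delta_k\ge C\log\frac1{\delta\Delta_k}\quad(1\le k<K_0).$$
There is an event $\mathcal A$ of probability at least $1-\delta-Cn/N$ on which
$$\wh K=K_0\qquad\text{and}\qquad\sum_kD_k\|\wh\cM_k-\cM_k^*\|^2\le14\,\|\wh\theta-\theta^*\|^2 .$$
For each $k<K_0$ and $x>0$, we also have $\Pr\{\mathcal A,\ |\wh\eta_k-\eta_k|>Cx/(N\rho_k^2)\}\le2e^{-x}$.
\end{theorem}

The localization order is optimal, because moving a change point by $1/(N\rho_k^2)$ changes the law of $\cE$ by a bounded Kullback--Leibler divergence.

Taking $x=n$ in Theorem~\ref{thm:main}, and $\delta=1/n$ and $x=\log(nK_0)$ in Theorem~\ref{thm:part}, gives a direct comparison with \eqref{eq:zw}.

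\begin{corollary}\label{cor:zw}
Let $\lambda_0$ be fixed, $n_1\asymp n_2\to\infty$ and $\min_kD_k\succeq1/K_0$. If $nT\to\infty$ and $nT\ge C\sqrt{K_0}$, then
$$\|\wh\theta-\theta^*\|^2\preceq_P\frac1{nT}+\frac{K_0}{n^2T}.$$
If also $\min_k\rho_k\succeq1$ and $n^2T\ge CK_0\log(nK_0)$, then $\Pr(\wh K=K_0)\to1$ and
$$\frac{|\wh\cM-\cM^*|^2}{n_1n_2K_0}\preceq_P\frac1{nT}+\frac{K_0}{n^2T},\qquad
T\max_k|\wh\eta_k-\eta_k|\preceq_P\frac{\log(nK_0)}{n^2}.$$
Here $C$ may also depend on $\lambda_0$ and on the constants implicit in the hypotheses.
\end{corollary}

The assumption $T/K_0\succeq\log^{2+\epsilon}(nK_0)$ of \citet{zw} implies all of these conditions on $T$. Corollary~\ref{cor:zw} thus gives their bound, in their loss, with the bias term deleted. Their Theorem~3 locates the change points to an accuracy of at best $\sqrt{K_0T}/n$ in the original time unit, against $\log(nK_0)/n^2$ here.

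Table~\ref{tab} compares the rates for fixed $K_0$. At $T=n^{2/3}$ the gain is at least a factor $n^{1/3}$. By Theorem~\ref{thm:lower}, uniformly consistent estimation is impossible when $nT$ is bounded, so the table covers every regime in which it is possible.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c}
\hline\hline
Scenario, with $\ell=\log(nT)$&\citet{zw}&This paper (minimax)\\
\hline
$T\succeq n^2/\ell$&$1/(nT)+\ell^{3+2\epsilon}/(n^2T)$&$1/(nT)$\\
$n^{2/3}\ell^{1+2\epsilon/3}\prec T\prec n^2/\ell$&$1/(nT)+\ell^{2+2\epsilon}/T^2$&$1/(nT)$\\
$\ell\prec T\preceq n^{2/3}\ell^{1+2\epsilon/3}$&$\ell^{1/2+\epsilon}/(n\sqrt T)$&$1/(nT)$\\
$1/n\prec T\preceq\ell$&not covered&$1/(nT)$\\
\hline\hline
\end{tabular}
\caption{Error rates for fixed $K_0$, compared with Table 1 of \citet{zw}, in which $\epsilon>0$ is arbitrary.}\label{tab}
\end{table}

A Poisson tensor with $n_3$ slices becomes a longitudinal network if each count in slice $k$ is given a uniform time in the $k$th of $n_3$ equal intervals. Applying Theorem~\ref{thm:main} with $K=1/\Delta=n_3$, and averaging $\wh\theta$ over these intervals, gives the following.

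\begin{corollary}
Let an $n_1\times n_2\times n_3$ tensor have independent Poisson entries with means $I\exp(\cM^*)$, where the step function defined by $\cM^*$ lies in $\cF$. If $I\ge C_0(n_1n_2n_3)^{-1/2}$, the resulting estimate $\check\cM$ satisfies
$$\frac{\E|\check\cM-\cM^*|^2}{n_1n_2n_3}\le C\,\frac{n_1+n_2+n_3}{n_1n_2n_3I}.$$
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also covers gradual change. Suppose that $\|\theta^*(\cdot,\cdot,t)-\theta^*(\cdot,\cdot,t')\|\le C|t-t'|^\beta$ with $1/4\le\beta\le1$, and that $N\ge Cn$. Then $A_{K,1/K}\le CK^{-\beta}$. Choosing $K=\lfloor N^{1/(2\beta+1)}\wedge N^2/(C_0^2n_1n_2)\rfloor$ shows that the same polynomial-time estimator has risk at most $C\{n/N+N^{-2\beta/(2\beta+1)}\}$.
\end{remark}

\section{Discussion}

When the intervals have comparable lengths, not knowing them costs only a constant factor in risk. When they do not, the cost is the logarithm in $d_{K,\Delta}$.

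Our analysis treats $B$ and $\sigma$ as known constants, so the ranks are bounded. The constants are not optimized, and those of Theorem~\ref{thm:init} are large. We have not studied numerical performance. Finally, we do not prove that $N\succeq\sqrt{n_1n_2K}$ is necessary for polynomial time, although there is reason to expect it. For $\theta^*=\sigma u_iv_jw_k$ with entries $u_i,v_j,w_k=\pm1$, the intensity is proportional to $1+u_iv_jw_k\tanh\sigma$, so the edges are noisy parity constraints. When $n_1=n_2=K$, our condition is the $n^{3/2}$ barrier conjectured for random 3-XOR and tensor completion \citep{barak}.

\appendix
\section{Auxiliary lemmas}

We use symmetrization, Massart's finite class bound and the Efron--Stein inequality as in \citet{blm}, and the lemmas of Assouad and Fano as in \citet{tsybakov}.

If $W_1,\dots,W_m\ge0$ are independent with $\Pr(W_k>y)\le Me^{-y}$ for all $y\ge0$, then $\E e^{W_k/2}\le1+M$. Hence
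\begin{equation}\label{eq:sum}
\Pr\Big\{\sum_kW_k>2m\log(1+M)+2x\Big\}\le e^{-x}.
\end{equation}
For a subsample $\cE'$ of size $N'$, put $\xi(f)=N'^{-1}\sum_{\cE'}f-\int fe^{\theta^*}$. Then
\begin{equation}\label{eq:lik}
l(\theta)-l(\theta^*)=\xi(\theta-\theta^*)-\mathcal K(\theta),\qquad
\mathcal K(\theta)=\int e^{\theta^*}\{e^{\theta-\theta^*}-1-(\theta-\theta^*)\}.
\end{equation}
If $|\theta|\le C$, then $\mathcal K(\theta)\asymp\|\theta-\theta^*\|^2$. For the full sample, $N\mathcal K(\theta)$ is the Kullback--Leibler divergence.

\begin{lemma}\label{lem:tail}
Let $|f|\le M$ and fix $t_0$. Let $f_t$ be the restriction of $f$ to times between $t_0$ and $t$, where $t$ ranges over one side of $t_0$. For $0<\lambda\le1/M$,
\begin{equation}\label{eq:ville}
\Pr\big\{\exists t:\ \xi(f_t)>e^B\lambda\|f_t\|^2+x/(\lambda N')\big\}\le e^{-x}.
\end{equation}
Consequently, with probability at least $1-2e^{-x}$,
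\begin{equation}\label{eq:bern}
\sup_t|\xi(f_t)|\le2\|f\|\sqrt{e^Bx/N'}+Mx/N'.
\end{equation}
The same holds for the edges of a single out-node, with $N'/n_1$ in place of $N'$.
\end{lemma}

\begin{proof}
We have $\log\E e^{\lambda N'\xi(f)}=N'\int(e^{\lambda f}-1-\lambda f)e^{\theta^*}\le e^B\lambda^2N'\|f\|^2$. By independence of increments, $\exp\{\lambda N'\xi(f_t)-e^B\lambda^2N'\|f_t\|^2\}$ is a supermartingale as $t$ moves away from $t_0$. Its maximal inequality is \eqref{eq:ville}. For \eqref{eq:bern}, apply this to $\pm f$ with $\lambda=M^{-1}\wedge\{x/(e^BN'\|f\|^2)\}^{1/2}$.
\end{proof}

The next lemma shows that the breakpoints contribute a logarithm only through their positions at resolution $h$, however fine the grid is.

\begin{lemma}\label{lem:step}
Let $\varphi$ be a function of $(i,j)$ with $\|\varphi\|=1$ and $|\varphi|\le b^2$. For $Kh\le1$, let $\mathcal G$ be the set of step functions $[0,1)\to[-B,B]$ with at most $K$ pieces, each of length at least $h$. Fix $\bar g\in\mathcal G$ and $\nu>0$. With probability at least $1-e^{-x}$,
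$$\sup_{g\in\mathcal G}\big\{\xi(\varphi(g-\bar g))-\nu\|g-\bar g\|^2\big\}\le C_\nu\frac{K\log\{e/(Kh)\}+x}{N'},$$
where $C_\nu$ depends only on $(\nu,B,\sigma)$.
\end{lemma}

\begin{proof}
Write $X(I)=\xi(\varphi1_I)$ and $\nu'=\nu/10$. Cut each piece of $\bar g$ into equal \emph{cells} of length in $[h/3,h/2]$. There are at most $3/h$ cells. For an interval $I$ that is a union of cells, define
$$H_I=\sup_{|\beta|\le2B}\ \sup_{I'\subset I}\{\beta X(I')-\nu'\beta^2|I|\},$$
where $I'$ ranges over subintervals. For a cell $J=[t_1,t_2)$ with left and right neighbors $J^-$ and $J^+$, let $\delta_\pm=\bar g(J^\pm)-\bar g(J)$. These numbers are not random. Define
\begin{align*}
V_J^-&=\sup_{t_1\le t\le t_2}\{\delta_-X([t_1,t))-\nu'\delta_-^2(t-t_1)\},\\
V_J^+&=\sup_{t_1\le t\le t_2}\{\delta_+X([t,t_2))-\nu'\delta_+^2(t_2-t)\}.
\end{align*}
Set $V_I^\pm=0$ for all other $I$, and let $W_I=2H_I+V_I^-+V_I^+\ge0$. This variable depends only on the edges with time in $I$. Applying \eqref{eq:bern} to $H_I$ and \eqref{eq:ville} to $V_I^\pm$ gives
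\begin{equation}\label{eq:W}
\Pr(W_I>C_\nu y/N')\le4e^{-y}.
\end{equation}

Fix $g\in\mathcal G$ and put $f=g-\bar g$. Call a cell $J=[t_1,t_2)$ \emph{split} if $g$ has a breakpoint $\tau$ in its interior. Then $\tau\in[h,1-h]$, and $g$ is constant on $[\tau-h,\tau)$ and on $[\tau,\tau+h)$. So both neighbors of $J$ exist, neither is split, and $f$ takes constant values $f_\pm$ on them. Moreover, $f=f_-+\delta_-$ on $[t_1,\tau)$ and $f=f_++\delta_+$ on $[\tau,t_2)$. Hence $\xi(\varphi f1_J)\le W_J+\nu'U_J$, where
\begin{align*}
U_J&=(f_-^2+f_+^2)|J|+\delta_-^2(\tau-t_1)+\delta_+^2(t_2-\tau)\\
&\le3(f_-^2+f_+^2)|J|+2\int_Jf^2\ \le\ \frac92\int_{J^-\cup J^+}f^2+2\int_Jf^2 .
\end{align*}
Summing over the split cells gives $\sum_JU_J\le9\|f\|^2$.

Now cut $[0,1)$ at the breakpoints of $\bar g$, at the breakpoints of $g$ that are cell endpoints, and at both endpoints of each split cell. This gives a partition $\mathcal I$ into at most $3K$ unions of cells. If $I\in\mathcal I$ is not a split cell, then $f$ is constant on $I$, so $\xi(\varphi f1_I)\le W_I+\nu'\int_If^2$. Altogether,
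$$\xi(\varphi f)-\nu\|f\|^2\le\sum_{I\in\mathcal I}W_I .$$
The number of possible partitions $\mathcal I$ is at most $\sum_{k\le3K}\binom{\lfloor3/h\rfloor}k\le\{e/(Kh)\}^{3K}$. For each fixed partition the $W_I$ are independent. Combining \eqref{eq:W}, \eqref{eq:sum} and a union bound proves the lemma.
\end{proof}

The last lemma is a standard selection bound in the style of \citet{barron}.

\begin{lemma}\label{lem:select}
Let $\theta_m$ be finitely many fixed functions bounded by $B$, and let $\sum_me^{-\pi_m}\le1$. If $\wh m$ maximizes $l(\theta_m)-2\pi_m/N'$, then with probability at least $1-2e^{-x}$,
$$\|\theta_{\wh m}-\theta^*\|^2\le C\min_m\{\|\theta_m-\theta^*\|^2+(\pi_m+x)/N'\}.$$
\end{lemma}

\begin{proof}
The exponential formula for Poisson processes gives
$$\E\exp[N'\{l(\theta)-l(\theta^*)\}/2]=\exp(-N'\|e^{\theta/2}-e^{\theta^*/2}\|^2/2).$$
By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, every $m$ satisfies
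$$c\|\theta_m-\theta^*\|^2\le l(\theta^*)-l(\theta_m)+2(\pi_m+x)/N'.$$
The right side is smallest at $\wh m$. Let $m_0$ attain the minimum in the statement. By \eqref{eq:lik} and \eqref{eq:ville}, with probability at least $1-e^{-x}$ we have $l(\theta^*)-l(\theta_{m_0})\le C(\|\theta_{m_0}-\theta^*\|^2+x/N')$.
\end{proof}

\section{Proofs of the theorems}

Let $P_1^*$ and $P_2^*$ be the projections onto the left singular spaces of $\theta^*$ in modes 1 and 2. They act on the indices $i$ and $j$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Let $\varepsilon=\|\wt\theta-\theta^*\|$. Since $\|\theta^+-\theta^*\|\le2B$, we may assume $\varepsilon\le\sigma/8$. Let $r$ be the mode-1 rank of $\theta^*$. By Weyl's inequality, $\psi$ has exactly $r$ coordinates. If $r=0$ then $\theta^+=0=\theta^*$, so assume $r\ge1$.

\emph{Step 1: residuals.} Let $\Pi$ project functions of $z$ onto the span of $\psi$. As $\Pi\wt\theta$ is the best rank-$r$ approximation of $\wt\theta$, we have $\|(I-\Pi)\wt\theta\|\le\varepsilon$. Therefore
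\begin{equation}\label{eq:proj}
\|(I-\Pi)\theta^*\|\le2\varepsilon .
\end{equation}
Write $\theta^*(i,\cdot)=\bar\alpha_i^\top\psi+w_i$ with $\int\psi w_i=0$. Then $|\bar\alpha_i|\le B$ and $|w_i|\le B+Bb$. If $\theta^*=\sum_as_a^*u_a^*\psi_a^*$ is the singular value decomposition, then $w_i=\sum_au_a^*(i)s_a^*(I-\Pi)\psi_a^*$. By the Cauchy--Schwarz inequality and \eqref{eq:inc},
$$\|w_i\|\le|u^*(i)|\,\|(I-\Pi)\theta^*\|\le2b\varepsilon\qquad\text{for every }i.$$

\emph{Step 2: node coefficients.} Let $F_i$ be the objective in \eqref{eq:node}. Since $\int\psi w_i=0$,
$$\E\nabla F_i(\bar\alpha_i)=-\int\psi(e^{w_i}-1)=-\int\psi(e^{w_i}-1-w_i).$$
Hence $|\E\nabla F_i(\bar\alpha_i)|\le C\varepsilon^2$.

Let $\Sigma_i=(n_1/N')\sum\psi(z)\psi(z)^\top$, summed over the edges of node $i$. In the semidefinite order, the Hessian of $F_i$ on $\{|\alpha|\le B\}$ is at least $e^{-Bb}\Sigma_i$, and $\E\Sigma_i$ is at least $e^{-B}I$. Put
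$$\zeta_i=|\nabla F_i(\bar\alpha_i)-\E\nabla F_i(\bar\alpha_i)|+|\Sigma_i-\E\Sigma_i|.$$
If $\zeta_i\le e^{-B}/2$, strong convexity and $F_i(\wh\alpha_i)\le F_i(\bar\alpha_i)$ give $|\wh\alpha_i-\bar\alpha_i|\le C(\varepsilon^2+\zeta_i)$. Otherwise we use $|\wh\alpha_i-\bar\alpha_i|\le2B$. In both cases,
$$|\wh\alpha_i-\bar\alpha_i|^2\le C\{\varepsilon^4+(\zeta_i^2\wedge1)\}.$$
We also have $\Pr(\zeta_i^2\wedge1>Cn_1y/N')\le Ce^{-y}$. This follows from \eqref{eq:bern}, applied coordinatewise, when $n_1y\le N'$, and it is trivial otherwise. The $\zeta_i$ are independent. By \eqref{eq:sum}, with probability at least $1-e^{-x}$,
$$\omega^2:=\frac1{n_1}\sum_i|\wh\alpha_i-\bar\alpha_i|^2\le C\{\varepsilon^4+(n_1+x)/N'\}.$$

\emph{Step 3: node subspaces.} Let $\wh P_1$ project onto the span of $\wh u$. By \eqref{eq:proj}, the function $\Pi\theta^*=\bar\alpha_i^\top\psi$ has $r$ singular values of size at least $3\sigma/4$. Its left singular space is contained in the range of $P_1^*$, and so equals it.

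The function $\wh\alpha_i^\top\psi$ has rank at most $r$ and lies at distance $\omega$ from $\Pi\theta^*$. If $\omega\le\sigma/4$, all $r$ of its singular functions are leading, so it is annihilated by $I-\wh P_1$. Then $\|(I-\wh P_1)\Pi\theta^*\|\le\omega$, which gives
$$\|(I-\wh P_1)P_1^*\|_{\op}\le4\omega/\sigma .$$
This bound is trivial if $\omega>\sigma/4$. The same argument applies in mode 2. Thus, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:sub}
\|\theta^*-\wh P_1\wh P_2\theta^*\|^2\le C\{\varepsilon^4+(n+x)/N'\}.
\end{equation}

\emph{Step 4: merging.} Take a member of $\cS(K,\Delta)$ that is bounded by $B$ and whose squared distance from $\theta^*$ is at most $A_{K,\Delta}^2+1/N$. Round its breakpoints down to $G^{-1}\mathbb Z$, drop empty pieces, and call the result $\bar\theta$. Its pieces have length at least $h$, because either $h=1/G$, or $h\le\Delta$ and $h\in G^{-1}\mathbb Z$. Rounding affects a set of times of measure at most $K/G$, so $\|\bar\theta-\theta^*\|^2\le C(A_{K,\Delta}^2+K/N)$.

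Condition on $\cE'$. We have $\wh P_1\wh P_2\bar\theta=\theta_{\bar g}$ for some $\bar g$ that is feasible in \eqref{eq:merge}, and
\begin{equation}\label{eq:bench}
\|\theta_{\bar g}-\theta^*\|\le\|\bar\theta-\theta^*\|+\|\theta^*-\wh P_1\wh P_2\theta^*\|.
\end{equation}
By \eqref{eq:inc}, every feasible $\theta_g$ is bounded by $b^2B$. Optimality of $\wh g$ and \eqref{eq:lik} give
$$c\|\theta_{\wh g}-\theta^*\|^2\le C\|\theta_{\bar g}-\theta^*\|^2+\xi(\theta_{\wh g}-\theta_{\bar g}).$$
Apply Lemma~\ref{lem:step} with $\nu=c/4$ to each of the at most $b^4$ orthonormal functions $\wh u_a\wh v_{a'}$, and sum. With probability at least $1-b^4e^{-x}$,
$$\xi(\theta_{\wh g}-\theta_{\bar g})\le\frac c4\|\theta_{\wh g}-\theta_{\bar g}\|^2+C\frac{K\log\{e/(Kh)\}+x}{N'}.$$
Bound $\|\theta_{\wh g}-\theta_{\bar g}\|^2$ by $2\|\theta_{\wh g}-\theta^*\|^2+2\|\theta_{\bar g}-\theta^*\|^2$, rearrange, and insert \eqref{eq:sub} and \eqref{eq:bench}. Clipping does not increase the error, so the theorem follows.
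\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $\epsilon'$ be a small constant multiple of $\epsilon$. We choose $q$, then $\kappa$, then $C_\epsilon$. The constants $C$ in this proof do not depend on these choices. For large $C_\epsilon$, the assumption on $N$ gives
\begin{equation}\label{eq:L}
L\le2\kappa\min\Big\{N,\frac{N^2}{n_1n_2}\Big\},\qquad
\frac1L\le\frac1\kappa\Big(\frac1N+\frac{n_1n_2}{N^2}\Big)\le\frac{2n}{\kappa N},\qquad\frac KL\le\epsilon'^2 .
\end{equation}

\emph{Step 1: approximation.} Let $\Lambda=\E Z^{(s)}$, which is the bin average of $e^{\theta^*}$. A member of $\cS(K,0)$ becomes constant on bins after it is changed on at most $K$ bins. Since bin averaging is an orthogonal projection,
\begin{equation}\label{eq:bias}
\|\Lambda-e^{\theta^*}\|\le e^B\big(A_{K,0}+2B\sqrt{K/L}\big).
\end{equation}
The rows $\theta^*(i,\cdot)$ lie in a ball of radius $B$ in a space of dimension at most $b^2$. They can therefore be divided into at most $q=\lceil(1+2B/\epsilon')^{b^2}\rceil$ groups of diameter at most $2\epsilon'$. Averaging within groups is an orthogonal projection $P_0$ of rank at most $q$, and $\|(I-P_0)\Lambda\|\le2e^B\epsilon'$.

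\emph{Step 2: the Gram matrix.} Let $m=n_2L$ and $Q=\E\wt Q=m^{-1}\sum_{j,l}\Lambda_{jl}\Lambda_{jl}^\top$. This matrix is feasible in \eqref{eq:sdp}. Define
$$\Gamma=n_1^{-2}\max_{s,s'\in\{\pm1\}^{n_1}}|s^\top(\wt Q-Q)s'|.$$
Grothendieck's inequality implies that $|\langle M,X\rangle|\le2\max_{s,s'}|s^\top Ms'|$ for every real matrix $M$ and every positive semidefinite $X$ with diagonal at most one \citep[see][]{guedon}. Since $|\wh Q-\wt Q|\le|Q-\wt Q|$,
$$|\wh Q-Q|^2\le2\langle\wt Q-Q,\wh Q-Q\rangle\le8e^{2B}n_1^2\Gamma .$$
The quantity $n_1^{-2}s^\top\wt Qs'$ is a sum of $m$ independent terms. Uniformly in $s,s'$, the term indexed by $(j,l)$ is bounded in absolute value by
$$F_{jl}=\frac m{N_0^2}\Big(\sum_iY^{(1)}_{ijl}\Big)\Big(\sum_iY^{(2)}_{ijl}\Big).$$
The two sums are independent Poisson variables with means at most $e^BN_0/m$. Hence
$$V:=\sum_{j,l}\E F_{jl}^2\le C(m/N^2+1/m).$$
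Symmetrization and Massart's bound over the $4^{n_1}$ sign pairs give $\E\Gamma\le C\sqrt{n_1V}$. The Efron--Stein inequality gives $\mathrm{Var}(\Gamma)\le2V$. By \eqref{eq:L},
$$n_1V\le C\{\kappa+n/(\kappa N)\},\qquad V\le Cn/(\kappa N).$$
Take $C_\epsilon\ge\kappa^{-2}$. By Chebyshev's inequality, $\Gamma\le C\sqrt\kappa$ with probability at least $1-Cn/(\kappa^2N)$.

For an orthogonal projection $P$, we have $\|P\Lambda\|^2=\mathrm{tr}(PQ)/n_1$. Also, $P_1$ maximizes $\mathrm{tr}(P\wh Q)$ among projections of rank at most $q$. On the event above, therefore,
$$\|(I-P_1)\Lambda\|^2\le\|(I-P_0)\Lambda\|^2+2\sqrt q\,|\wh Q-Q|/n_1\le C(\epsilon'^2+\sqrt q\,\kappa^{1/4}).$$
The same argument applies to $P_2$.

\emph{Step 3: projection.} Condition on $P_1,P_2$ satisfying these bounds. The entries of $Z^{(3)}$ are independent with variances at most $e^Bn_1n_2L/N_0$. Thus
$$\E\|P_1P_2(Z^{(3)}-\Lambda)\|^2\le e^Bq^2L/N_0\le Cq^2\kappa .$$
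For small enough $\kappa$, it follows that $\E\|\wh\Lambda-\Lambda\|^2\le C\epsilon'^2$. Now $\|\wh\Lambda-\Lambda\|^2$ is an average of $L$ independent variables in $[0,e^{2B}]$. It exceeds its mean by more than $\epsilon'^2$ with probability at most $C/(L\epsilon'^4)$, which is controlled by \eqref{eq:L}. The first claim follows from \eqref{eq:bias} and $|\theta^{(0)}-\theta^*|\le e^B|\wh\Lambda-e^{\theta^*}|$.

\emph{Step 4: exhaustive search.} Take instead $L=\lceil\kappa N\rceil$. The bin average of a member of $\cF$ has the form $u(i)^\top g_lv(j)$, where $|u(i)|,|v(j)|\le b$, $|g_l|\le B$, and the vectors have at most $b^2$ coordinates. Round all coordinates to a grid of small constant mesh and clip the resulting function to $[-B,B]$. This gives an $\epsilon'$-net of the bin averages with log-cardinality at most $C_{\epsilon'}(n+L)$.

Let $\theta^{(0)}$ maximize the likelihood of the first subsample over this net. Apply Lemma~\ref{lem:select} with equal weights and $x=\kappa N$. With probability at least $1-2e^{-\kappa N}$,
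$$\|\theta^{(0)}-\theta^*\|^2\le C\{A_{K,0}^2+K/L+\epsilon'^2+C_{\epsilon'}(n+L)/N+\kappa\}.$$
Choosing $\kappa$ small and then $C_\epsilon$ large proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=A_{K,\Delta}$ and $d=d_{K,\Delta}$. Since $\|\wh\theta-\theta^*\|\le2B$, we may assume $A^2+d/N\le c$ for a small constant $c$.

Let $K'$ be the power of two in $[K,2K)$, and let $h$ be the largest number of the form $2^{-m}$ with $h\le(1/K')\wedge(\Delta\vee G^{-1})$. Then $(K',h)$ is admissible, $A_{K',\Delta}\le A$, and
$$\frac1{K'h}\le2\max\Big\{1,\frac1{K\Delta}\wedge\frac GK\Big\}.$$
Hence the number $d'$ that Algorithm~1 attaches to $(K',h)$ satisfies $d'\le Cd$. It suffices to treat $x\le\sqrt{Nd'}$, since $e^{-\sqrt{Nd'}}\le2/N$.

Let $y_r$ be the squared error after $r$ sweeps with this pair. Sweep $r$ uses fresh subsamples of size $N_s$, where $s=R+1-r$. Apply Theorem~\ref{thm:sweep} conditionally on the past, with $x+s$ in place of $x$. With probability at least $1-Ce^{-x}$, for all $1\le r\le R$,
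$$y_r\le C_1y_{r-1}^2+\beta_r,\qquad\beta_r=C_1\{A^2+s^3(d'+x)/N\}.$$
Here $C_1$ does not depend on $\epsilon$. By the definition of $R$, if $c$ is small enough,
$$\beta_r\le C_1\big(A^2+2R^3\sqrt{d'/N}\big)\le1/(4C_1).$$
Take $\epsilon^2\le1/(8C_1)$. For small $c$ and large $C_0$, Theorem~\ref{thm:init} gives $y_0\le1/(2C_1)$ with probability at least $1-Cn/N$. This is the only use of the condition $N\ge C_0\sqrt{n_1n_2K}$, and the exhaustive initial estimate does not need it. By induction, $y_r\le y_{r-1}/2+\beta_r\le1/(2C_1)$. Therefore
$$y_R\le2^{-R}y_0+C_1\sum_{s\ge1}2^{1-s}\Big(A^2+s^3\,\frac{d'+x}N\Big)\le C\Big(A^2+\frac{d+x}N\Big).$$

For $h=2^{-m}$ there are $m+1$ admissible values of $K$, and $\sum_{m\ge0}(m+1)e^{-2(m+1)}<1$. The weight of our pair satisfies $\pi_h\le Cd'$. Lemma~\ref{lem:select}, applied conditionally on the candidates, proves the deviation bound. Integrating it over squared errors in $[0,4B^2]$ gives the bound in expectation.
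\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:main} with the exhaustive initial estimate, together with $\|\wh\theta-\theta^*\|\le2B$. For the lower bounds, note that a product $u(i)v(j)w(t)$ with values in $[\sigma,B]$ belongs to $\cF$. The Kullback--Leibler divergence between two such models is at most $CN\|\theta-\theta'\|^2$.

Let $w_0(t)$ alternate between $\sigma$ and $(\sigma+B)/2$ on $K$ equal intervals. Consider $\theta_\omega=w_0(t)(1+\beta\omega)$, where $\omega$ is a $\{0,1\}$-valued function of $i$ alone, of $j$ alone, or of the interval alone. This gives hypercubes of dimensions $p=n_1$, $n_2$ and $K$. If $\beta\le(B-\sigma)/(4B)$, all values lie in $[\sigma,B]$ and all jumps are at least $(B-\sigma)/4$. Different coordinates of $\omega$ act on disjoint sets, and flipping one changes $\theta_\omega$ by a squared distance of order $\beta^2/p$. With $\beta^2=c(1\wedge p/N)$, Assouad's lemma gives a risk of at least $c\beta^2$. The largest of the three bounds is of order $1\wedge(n+K)/N$.

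Now let $K\ge3$ and $y=(K\Delta)^{-1}\wedge(N/K)$. If $y$ is below any fixed constant, the previous bound suffices. Otherwise, put $p=\lfloor(K-1)/2\rfloor\ge K/4$ and $m=\lfloor\sqrt y\rfloor$. Cut $[0,1)$ into $p$ blocks of $m+2$ equal cells. The cell length $h$ satisfies
$$h\ge1/(Ky)\ge\Delta,\qquad Nh\ge y/(m+2)\ge m/2 .$$
In each block independently, choose one of the $m$ inner cells uniformly at random. Let $\theta^*=\sigma+\beta$ on the chosen cells and $\theta^*=\sigma$ elsewhere, where $\beta^2=c\log(m)/(Nh)$. For small $c$, this function belongs to $\cF\cap\cS(K,\Delta)$.

The blocks are independent estimation problems. Each has $m$ hypotheses, with pairwise squared distances $2\beta^2h$ and pairwise divergences at most $(\log m)/4$. By Fano's lemma, each block contributes at least $c\log(m)/N$ to the Bayes risk. The total is at least $cK\log(e+y)/N$. Together with the first bound, this proves the theorem.
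\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
\emph{Step 1: projection preserves every jump.} By Theorem~\ref{thm:init}, we have $\|\theta^{(0)}-\theta^*\|\le\epsilon$ with probability at least $1-Cn/N$, and we may take $\epsilon\le\sigma e^{-2B}/8$. Condition on such a $\theta^{(0)}$. Let $P_u$ and $P_v$ project onto the spans of $u$ and $v$. As in \eqref{eq:proj}, $\|(I-P_u)\theta^*\|\le2\epsilon$. Hence $\|(I-P_u)P_1^*\|_{\op}\le2\epsilon/\sigma$, and likewise for $P_v$.

Let $m_k=\int\phi\,e^{\cM_k^*}$ and $\gamma_k=|m_{k+1}-m_k|$. Put $f=\cM_{k+1}^*-\cM_k^*$ and $f'=e^{\cM^*_{k+1}}-e^{\cM^*_k}$. Since $P_1^*P_2^*f=f$, we have $\|f-P_uP_vf\|\le4\epsilon\rho_k/\sigma$. Also $\langle f',f\rangle\ge e^{-B}\rho_k^2$ and $\|f'\|\le e^B\rho_k$. Therefore
$$e^B\rho_k\ge\gamma_k=\|P_uP_vf'\|\ge\frac{\langle f',P_uP_vf\rangle}{\rho_k}\ge\Big(e^{-B}-\frac{4e^B\epsilon}\sigma\Big)\rho_k\ge\frac{e^{-B}}2\rho_k .$$

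\emph{Step 2: the number of intervals.} For large $C_2$, \eqref{eq:bern} shows that a dyadic interval $J$ of length $h\le1/2$ violates
$$|\wh m(J)-\E\wh m(J)|\le\chi(h)$$
with probability at most $(\delta h)^2$. These probabilities sum to at most $\delta$. Let $\mathcal A$ be the event that $\|\theta^{(0)}-\theta^*\|\le\epsilon$ and no violation occurs. On $\mathcal A$, each flagged triple has a change point in its interior.

Let $h_k$ be the dyadic length in $(\Delta_k/64,\Delta_k/32]$. The assumption on $\rho_k$, the bound $\rho_k\le2B$ and Step~1 give $h_k\ge1/G$ and $\chi(h_k)\le\gamma_k/10$. So the triple of scale $h_k$ whose middle interval contains $\eta_k$ is flagged.

Some selected triple of scale at most $h_k$ meets this one. It lies within distance $5h_k<\Delta_k$ of $\eta_k$, so it contains $\eta_k$ and no other change point. The selected triples are disjoint and each contains a change point. Hence $\wh K=K_0$, and the $k$th midpoint is within $3h_k/2\le\Delta_k/20$ of $\eta_k$.

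It follows that the middle third of the $k$th preliminary segment lies in $(\eta_{k-1},\eta_k)$ and has length at least $0.3D_k$. Every interval contains a dyadic interval of at least a quarter of its length, so $|J_k|\ge D_k/14$. Jensen's inequality on the disjoint intervals $J_k$ gives the bound on $\wh\cM$.

\emph{Step 3: localization.} Both $|J_k|$ and $|J_{k+1}|$ are at least $h_k$, and $\chi$ is decreasing. On $\mathcal A$, therefore, $\wh m_k$ and $\wh m_{k+1}$ are within $\gamma_k/10$ of $m_k$ and $m_{k+1}$. Condition on the first five subsamples of size $N_0$. On the search interval, the mean of $S_k$ has slope at most $-0.3\gamma_k$ to the left of $\eta_k$ and at least $0.3\gamma_k$ to the right.

The function $\langle e_k,\phi\rangle$ has norm one and is bounded by $b^2$. Apply \eqref{eq:ville} to $\pm\langle e_k,\phi\rangle$ on the two sides of $\eta_k$, with $\lambda=c\gamma_k$. With probability at least $1-2e^{-x}$, throughout the search interval,
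$$S_k(t)-S_k(\eta_k)\ge0.15\,\gamma_k|t-\eta_k|-\frac{x}{c\gamma_kN_0}.$$
The same bound holds for one-sided limits. At $\wh\eta_k$, one of these limits is at most $S_k(\eta_k)$. Hence $|\wh\eta_k-\eta_k|\le Cx/(N\gamma_k^2)\le Cx/(N\rho_k^2)$.
\end{proof}

\end{document}
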